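# What a Trained LZ78 Tree Forgets: A Square-Root Barrier for Every Generator That Reads Its Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** LZMidi generates music from an LZ78 tree trained on $m$ independent sequences of length $n$, and its probability model converges to the source as $m\to\infty$. We ask how much faster any other generator could learn from the same tree and counts. Let the source be uniform on a random binary codebook, or a random affine code, with $N=2^{\rho n}$ words, where $0<\rho<1$ is fixed and $n\to\infty$. We prove that for $m\le N^{\alpha}$ and fixed $\alpha<1/2$, the trained tree is statistically indistinguishable from one trained on fair coin flips, even to an observer who knows the source. For unstructured codebooks the exponent $1/2$ is sharp. Affine sources can be learned exactly from $2n$ raw sequences. Below the threshold, however, no generator reading only the counts improves on the KL divergence of uniform noise by more than $\log n$ bits, with high probability. The main tool is a second-moment bound on what the tree retains about its latest training sequence.

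## I. Introduction

Compression-based generators are attractive because training takes one pass over the data. Ding et al. [1] apply this approach to symbolic music, using the LZ78 sequential probability assignment (SPA) of Sagan and Weissman [2]. They prove that, for a fixed song length, the KL divergence from the source to the model tends to zero almost surely. They give no rate. Their experiments then adjust how the tree is read, through smoothing, temperature, top-$K$ sampling and a minimum context length.

How far can such adjustments go? Since LZ78 is lossless, one might expect a sufficiently clever reader of the tree to learn whatever the corpus teaches. But the compressor keeps its phrases in order, while the generative model keeps only their counts. We show that discarding the order can cost exponentially many samples. Our results are asymptotic in the song length $n$.

1. Trees trained on a random code with exponentially many words $N$ look like trees trained on noise until the number of songs is about $\sqrt N$.
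2. This rules out every generator based on the counts, even for easy sources. For almost every parity check, one raw song reveals the value of the check, while the tree needs $2^{n/2-o(n)}$ songs.
3. For unstructured random codebooks, a test on the tree succeeds just above $\sqrt N$, so the exponent cannot be raised.

## II. Related Work

### A. LZ78 Models and Generators

LZ78 [3] induces a family of universal SPAs [2], which underlies LZMidi [1]. Mishan and Zamir [4] study experimentally how phrase length trades coherence against copying in LZ78 music synthesis. Louchard and Szpankowski [5] determine the average redundancy of the LZ78 code for memoryless sources. These works analyze a specified code or sampling rule. We know of no earlier exponential separation between learning from the raw sequences and learning from an arbitrary function of the trained tree.

### B. Universal Types and Simulation

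The closest precursor is Seroussi's theory of universal types [6], which extends the type-based simulation of Merhav and Weinberger [7]. Sequences with the same LZ78 tree have asymptotically the same statistics of each fixed order. The logarithm of their number behaves like the LZ78 code length. We also count corpora with a common tree, but we need the ratio of these counts before and after a single song. Our preliminary depth estimates are of a standard kind for digital search trees [8].

### C. Soft Covering, Shuffling and Bounded Memory

Our last step combines soft covering [9], the second-moment calculation behind leftover hashing [10], and a hybrid argument familiar from space-bounded pseudorandomness [11]. The idea that shuffling pieces hides linear relations comes from secure aggregation [12], [13]. There the shares and the shuffle are designed for the purpose. Here the data determine the cuts, and each piece affects later cuts.

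Raz [14] proves that parity learning needs quadratic memory or exponentially many samples. That bound does not apply here, because the tree grows with the corpus and can be exponentially large.

## III. Theoretical Background

A *song* is a word in $\{0,1\}^n$, and $U$ is the uniform law on songs. Logarithms are binary. Our examples also exist over every larger alphabet, with the other symbols unused.

Training follows [1]. Each song starts at the root. Symbols are read until the current word is not a node. That word is then added as a *new phrase*, and reading restarts at the root. If the song ends partway through a phrase, at an existing node, we call this last phrase a *stub*.

Let $C(v)$ be the number of phrases of either type that begin with $v$. At node $z$, the SPA predicts

$$q^{LZ,\gamma}(a\mid z)=\frac{C(za)+\gamma}{C(z0)+C(z1)+2\gamma}.$$

The *trained tree* is the whole function $C$, or equivalently the multiset of phrases. We write $\mathsf T_m[P]$ for its law after $m$ i.i.d. songs from $P$, and $Pg=\sum_xP(x)g(x)$.

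**Definition III.1.** A random distribution $P$ on songs is *$N$-spread* if, for every real function $g$,

$$\mathbb E[Pg]=Ug,\qquad \operatorname{Var}(Pg)\le U(g^2)/N .$$

**Theorem III.2 (Square-Root Barrier).** *For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$, all $N$-spread $P$ and all $m\le 2^{n/2}$,*

$$\mathbb E\Big[\max_{j\le m}\mathrm{TV}\big(\mathsf T_j[P],\mathsf T_j[U]\big)\Big]\le \frac{2^{\varepsilon n}\,m}{\sqrt N}+\frac1n .$$

*Proof Sketch.* Suppose the earlier songs are uniform. The latest phrase can usually be exchanged with many earlier phrases of the same length without changing any count. Counting these exchanges shows that the tree retains only $o(n)$ bits about the latest song, in a second-moment sense. Drawing that song from $P$ rather than $U$ therefore changes the law of the tree by about $2^{o(n)}/\sqrt N$. We replace the songs from last to first, so that the earlier songs are uniform at every step. Appendices A and B contain the full proof.

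**Remark III.3.** The expectation over $P$ is outside the total variation distance, so the observer may know $P$. The theorem is therefore not the usual birthday bound, which hides an *unknown* codebook until a word repeats.

## IV. Methods

### A. Source Families

**Random codebooks.** Draw $c_1,\dots,c_N$ independently from $U$, and let $P=N^{-1}\sum_i\delta_{c_i}$. Then $P$ is $N$-spread.

**Affine sources.** Let $1\le k<n$. Draw a uniform binary $(n-k)\times k$ matrix $G$ and an independent uniform vector $c$. A song is $(y,Gy+c)$, with $y$ uniform in $\mathbb F_2^k$: a random theme followed by a fixed transformation of it. For distinct $y$, the vectors $Gy+c$ are pairwise independent and uniform. Hence $\mathbb E[Pg]=Ug$ and

$$\operatorname{Var}(Pg)=2^{-2k}\sum_y\operatorname{Var}g(y,Gy+c)\le2^{-k}U(g^2).$$

Thus $P$ is $2^k$-spread.

### B. Generators and Baselines

A *generator* is any randomized map from the trained tree to a distribution $Q$ on songs. It may know the source family and use unlimited computation. This includes the sampler of [1] with any fixed choice of its four parameters.

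For affine sources we use two baselines. The untrained model has $D(P\|U)=n-k$. Gaussian elimination on $2n$ raw songs recovers $P$ exactly unless all their themes lie in an affine hyperplane, which has probability at most $2^{k+1-2n}$.

## V. Results

Throughout this section, $\rho$ and $\alpha$ are fixed and $n\to\infty$.

### A. Lower Bounds for Every Generator

**Corollary V.1.** *Fix $0<\rho<1$ and $0<\alpha<1/2$. Let $P$ be a random affine source with $\rho n\le k<n$, and let $m\le2^{\alpha k}$. For every generator, with probability $1-o(1)$,*

$$Q(\operatorname{supp}P)\le n2^{k-n}\qquad\text{and}\qquad D(P\|Q)\ge n-k-\log n .$$

*Proof.* Apply Theorem III.2 with $\varepsilon<\rho(1/2-\alpha)$. Up to $o(1)$ in total variation, we may replace the tree by one trained on $U$ independently of $P$. Each song belongs to $\operatorname{supp}P$ with probability $2^{k-n}$, so now $\mathbb E\,Q(\operatorname{supp}P)=2^{k-n}$. Use Markov's inequality and $D(P\|Q)\ge-\log Q(\operatorname{supp}P)$. ∎

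For $k=n-1$, write $P_{a,b}$ for the law of $(y,a\cdot y+b)$. A time-varying machine with two states generates this source. The laws $P_{a,0}$ and $P_{a,1}$ have disjoint supports, so one raw song distinguishes them.

**Corollary V.2.** *Fix $0<\alpha<1/2$. For all but an $o(1)$ fraction of $a\in\mathbb F_2^{n-1}$,*

$$\max_{m\le2^{\alpha n}}\mathrm{TV}\big(\mathsf T_m[P_{a,0}],\mathsf T_m[P_{a,1}]\big)=o(1).$$

*For such $a$ and $m$, and uniform $b$, even a generator that knows $a$ outputs a valid song with probability at most $1/2+o(1)$.*

*Proof.* Apply Theorem III.2 with $N=2^{n-1}$, the triangle inequality through $\mathsf T_m[U]$, and Markov's inequality over $a$. The parity of a generated song is a guess of $b$ from the tree, which gives the last claim. ∎

### B. Sharpness of the Exponent

**Theorem V.3 (Sharp Threshold).** *Fix $0<\rho<1$. Let $P$ be a random codebook source with $N=\lceil2^{\rho n}\rceil$, and let $m=\lceil N^\alpha\rceil$. Then*

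$$\mathbb E\,\mathrm{TV}\big(\mathsf T_m[P],\mathsf T_m[U]\big)\longrightarrow\begin{cases}0,&0<\alpha<1/2,\\ 1,&1/2<\alpha<1.\end{cases}$$

*Suppose a fair coin selects the source from two known, independent random codebooks of this size. The best probability of identifying it from the tree tends to $1/2$ in the first case and to $1$ in the second.*

*Proof Sketch.* The first case follows from Theorem III.2. For the second, count the codewords that begin with a node at a suitably deep level. Training raises this count above its independent baseline by $m^{1-o(1)}$, while the unused codewords contribute fluctuations of order at most $\sqrt N$. Appendix C gives the details.

By comparison, one raw song identifies the codebook with error probability at most $N2^{-n}$.

## VI. Conclusion

Better sampling rules cannot turn the convergence theorem of [1] into a polynomial sample bound, even on a known pair of parity sources. A method that avoids this barrier must change the training or retain more than the counts, for example the order in which nodes were created.

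**Remark VI.1.** We prove sharpness only for unstructured codebooks. For affine sources, $n^22^k$ songs suffice. With high probability every valid song then occurs $n$ times, so the nodes of depth $n$ are exactly the support. We leave the exponent between $k/2$ and $k$ open. Our sources are synthetic and our constants are large, so we make no numerical claim about the Lakh experiments of [1].

## References

[1] C. Ding, A. Gorle, S. Bhattacharya, D. Hasteer, N. Sagan, T. Weissman, "LZMidi: Compression-based symbolic music generation," arXiv:2503.17654, 2025.

[2] N. Sagan, T. Weissman, "A family of LZ78-based universal sequential probability assignments," arXiv:2410.06589, 2024.

[3] J. Ziv, A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inf. Theory*, 1978.

[4] N. Mishan, R. Zamir, "Copying versus randomization in Lempel-Ziv music synthesis," arXiv:2609.11353, 2026.

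[5] G. Louchard, W. Szpankowski, "On the average redundancy rate of the Lempel-Ziv code," *IEEE Trans. Inf. Theory*, 1997.

[6] G. Seroussi, "On universal types," *IEEE Trans. Inf. Theory*, 2006.

[7] N. Merhav, M. Weinberger, "On universal simulation of information sources using training data," *IEEE Trans. Inf. Theory*, 2004.

[8] D. Aldous, P. Shields, "A diffusion limit for a class of randomly-growing binary trees," *Probab. Theory Related Fields*, 1988.

[9] T. S. Han, S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[10] R. Impagliazzo, L. Levin, M. Luby, "Pseudo-random generation from one-way functions," STOC, 1989.

[11] N. Nisan, D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, 1996.

[12] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, "Cryptography from anonymity," FOCS, 2006.

[13] B. Ghazi, P. Manurangsi, R. Pagh, A. Velingker, "Private aggregation from fewer anonymous messages," arXiv:1909.11073, 2019.

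[14] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," FOCS, 2016.

## Appendix

### A. Preliminaries and Notation

**Fact A.1.** *Let $Y_1,\dots,Y_w$ be adapted indicators, with conditional probabilities $p_j$ given the past. For $\lambda>0$, with probability at least $1-2e^{-\lambda}$,*

$$\tfrac12\sum p_j-\lambda\le\sum Y_j\le2\sum p_j+\lambda .$$

*Proof.* Both $\exp\sum(Y_j-2p_j)$ and $\exp\sum(p_j/2-Y_j)$ are supermartingales. Apply Markov's inequality. ∎

Until the final step of Appendix B, all songs are independent and uniform.

**Definition A.2 (States).** A *history* $h=(v_1,\dots,v_q)$ lists the first $q$ phrases. Its *skeleton* lists their lengths and types (new or stub), in order. Its *state* $Z$ consists of the skeleton and the multiset of phrases. Let $\omega(Z)$ be the number of histories with state $Z$.

A history of total length $t$ has probability $2^{-t}$. The process therefore visits $Z$ with probability $\pi(Z)=\omega(Z)2^{-t}$, and the history is uniform given the state.

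Fix an achievable skeleton. A list of words with the prescribed lengths is a history with that skeleton exactly when:

- the new phrases are distinct;
- the parent of each new phrase is the root or an earlier new phrase;
- each stub equals an earlier new phrase.

A *bud* is a word that is not a node but whose parent is a node. Let $r\in[1,n]$ be the number of symbols left in the song when the next phrase starts. The *admissible* next phrases are the buds of length at most $r$ and the nodes of length exactly $r$. Each occurs with conditional probability $2^{-|v|}$. They form a prefix code whose proper prefixes are nodes, so there are at most $q+2$ of them.

For admissible $v$, write $Z+v$ for the next state, and put

$$\beta(Z,v)=\frac{\omega(Z)}{\omega(Z+v)}\le1 .$$

**Definition A.3 (Exchange partners).** If $v$ is a bud, its *partners* in $h$ are the new phrases of length $|v|$ that come after the creation of its parent and are prefixes of no later phrase. In this case set $\mu(v)=1$.

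If $v$ is a non-root node, its partners are the stubs of length $|v|$ that come after its creation. In this case let $\mu(v)$ be its multiplicity among the phrases.

In both cases, $R(h,v)$ is one plus the number of partners.

**Fact A.4 (Exchange bound).** *For admissible $v$,*

$$\beta(Z,v)\le\mu(v)\,\mathbb E[1/R(h,v)\mid Z].$$

*Proof.* Append $v$ to a history $h$ with state $Z$. Either leave it last or exchange it with a partner. Each of these $R(h,v)$ choices preserves the three conditions above, and so gives a history with state $Z+v$.

The resulting history and the position receiving $v$ determine $h$ and the choice. If $v$ is a bud, it occurs once in the result. If it is a node, it occurs as a stub exactly $\mu(v)$ times. Hence

$$\sum_hR(h,v)\le\mu(v)\,\omega(Z+v).$$

This says that $\beta\le\mu/\mathbb E[R\mid Z]$, and Jensen's inequality completes the proof. ∎

Finally, define

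$$f(Z)=1+\sum_{\text{nodes }v:\ |v|=r}\frac1{R(h,v)} .$$

This depends only on the skeleton, which records the positions of the new phrases and stubs of each length.

### B. Proof of Theorem III.2

Fix $\varepsilon>0$. We first show that typical histories have enough partners.

**Fact A.5.** *Let $q$ be sufficiently large in terms of $\varepsilon$, and let $n\ge\frac32\log q$. With probability at least $1-q^{-6}$, the history of $q$ phrases satisfies*

$$\sum_{\text{buds }v}\frac{2^{-\varepsilon|v|}}{R(h,v)}\le\frac14,\qquad \sum_{\text{nodes }v:\ |v|=r}\frac{\mu(v)}{R(h,v)}\le\frac{n^3f(Z)}4 .$$

*Proof.* Put

$$\lambda=(\log q)^2,\quad d=\lceil(\log q)^{2/3}\rceil,\quad L=\lfloor\log q\rfloor-d,\quad H=\lceil\log q\rceil+d .$$

For large $q$ we have $H\le n$ and $960H\le\lambda$. We apply Fact A.1 with this $\lambda$ a total of $O(Hq^2)$ times. The combined failure probability is smaller than any fixed power of $1/q$, and we work outside that event.

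Call a phrase *roomy* if at least $H$ symbols of its song remain when it starts. A run of non-roomy phrases lies within the last $H-1$ symbols of one song. So any $H$ consecutive phrases include a roomy one.

*Step 1: bud lengths.* For a given word of length $H$ to become a node, its $d$ longest prefixes must appear as phrases in order. Within $q$ phrases, this has probability at most

$$\prod_{i=1}^d q\,2^{-\lceil\log q\rceil-i}\le2^{-d^2/2}.$$

The union bound $2^{H-d^2/2}$ is also smaller than any fixed power of $1/q$. We exclude this event too.

Next fix a word $v$ of length $L$. While $v$ is not a node, each roomy phrase creates its next missing prefix with conditional probability at least $2^{-L}$. If $v$ were still missing after $\lfloor q/2\rfloor$ phrases, Fact A.1 would give at least $2^d/(6H)-\lambda>L$ such creations, which is impossible.

Thus, from time $\lfloor q/2\rfloor$ to time $q$, all buds have length in $(L,H]$.

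*Step 2: counts in intervals.* Let $a_\ell(j)$ be the number of buds of length $\ell$ after $j$ phrases. For an interval $I=(j-w,j]$ of phrase indices, define:

- $\nu_\ell(I)$, the number of new phrases of length $\ell$ in $I$;
- $u_\ell(I)$, the number of those that are prefixes of no later phrase in $I$;
- $a^+_\ell$ and $a^-_\ell$, the maximum and minimum of $a_\ell$ at times $j-w,\dots,j$.

For all $I\subseteq(0,q]$ and $1\le\ell\le H$, Fact A.1 gives

$$\tfrac12\lfloor w/H\rfloor2^{-\ell}a^-_\ell-\lambda\le\nu_\ell(I)\le2w2^{-\ell}a^+_\ell+\lambda, \tag{1}$$

$$\nu_\ell(I)-u_\ell(I)\le2w2^{-\ell}\nu_\ell(I)+\lambda. \tag{2}$$

For (2), count the phrases in $I$ that begin with a node of length $\ell$ created earlier in $I$. Each conditional probability is at most $2^{-\ell}\nu_\ell(I)$, and each such phrase removes at most one node from $u_\ell(I)$.

*Step 3: adjacent levels.* Set

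$$K_\ell=\lambda^{2(\ell-L)},\qquad j_\ell=\lfloor q/2\rfloor+(\ell-L)2^L,\qquad w_\ell=\Big\lfloor\frac{2^\ell}{20K_{\ell-1}}\Big\rfloor .$$

Then $K_H=q^{o(1)}$ and $j_H\le q$. Also $2^\ell/(40K_{\ell-1})\le w_\ell\le2^L$ for $L<\ell\le H$. We prove by induction on $\ell\in[L,H]$ that

$$a_\ell(j)\le K_\ell\big(a_{\ell+1}(j)+1\big)\qquad(j_\ell\le j\le q). \tag{3}$$

For $\ell=L$ the left side is zero. Assume (3) for $\ell-1$. Take $I=(j-w,j]$ with $j_\ell\le j\le q$ and $0\le w\le w_\ell$. Since $j-w\ge j_{\ell-1}$, the hypothesis and (1) give

$$\nu_{\ell-1}(I)\le4w2^{-\ell}K_{\ell-1}(a^+_\ell+1)+\lambda. \tag{4}$$

A new phrase of length $\ell-1$ adds two buds of length $\ell$, and a new phrase of length $\ell$ removes one. Therefore

$$a^+_\ell-a^-_\ell\le2\nu_{\ell-1}(I)+\nu_\ell(I)\le10w2^{-\ell}K_{\ell-1}(a^+_\ell+1)+3\lambda\le\tfrac12(a^+_\ell+1)+3\lambda .$$

So $a^-_\ell\ge a^+_\ell/2-4\lambda$. By (2), $u_\ell(I)\ge\nu_\ell(I)/2-\lambda$. Combine these with the lower bound in (1), using $a^+_\ell\le2^\ell$ and $w\le2^\ell$. We get $u_\ell(I)\ge w2^{-\ell}a^+_\ell/(8H)-3\lambda$, and hence

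$$w2^{-\ell}a^+_\ell\le24H\lambda\,\big(u_\ell(I)+1\big). \tag{5}$$

Taking $w=w_\ell$ and using $960H\le\lambda$ yields

$$a_\ell(j)\le K_\ell\big(u_\ell((j-w_\ell,j])+1\big). \tag{6}$$

Every node counted on the right has two buds of length $\ell+1$ at time $j$. This proves (3). Substituting (5) into (4) also gives

$$\nu_{\ell-1}(I)\le K_\ell\big(u_\ell(I)+1\big)\qquad(w\le w_\ell). \tag{7}$$

*Step 4: the sum over buds.* Consider a bud $v$ of length $\ell$ at time $q$, and let its parent have been created as phrase number $q-w$. Then $R(h,v)=1+u_\ell((q-w,q])$.

If $w\ge w_\ell$, then (6) gives $R(h,v)\ge a_\ell(q)/K_\ell$. These buds contribute at most $K_\ell$ to $\sum1/R$.

If $w<w_\ell$, suppose the parent is the $k$th most recent node of length $\ell-1$. Then (7) gives $k-1\le K_\ell R(h,v)$, so $1/R(h,v)\le2K_\ell/k$. Each parent has at most two buds, so these contribute at most $4K_\ell(1+\ln q)$.

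Summing over levels gives

$$\sum_{\text{buds }v}\frac{2^{-\varepsilon|v|}}{R(h,v)}\le2^{-\varepsilon L}\cdot5HK_H(1+\ln q)=q^{-\varepsilon+o(1)}\le\frac14 .$$

*Step 5: the sum over nodes.* For each $\ell\le H$ and $k\le q$, let $v$ be the $k$th node of length $\ell$ to be created, if it exists. Let $s=R(h,v)-1$ be the number of later stubs of that length.

Reveal each phrase's length and type before its content. A stub is then uniform among the current nodes of its length. Each of these $s$ stubs thus equals $v$ with conditional probability at most $1/k$, and Fact A.1 gives $\mu(v)\le1+\lambda+2s/k$. Consequently,

$$\sum_{\text{nodes }v:\ |v|=r}\frac{\mu(v)}{R(h,v)}\le(1+\lambda)(f-1)+2(1+\ln q)\le2\lambda f\le\frac{n^3f}4 .\qquad∎$$

Now let $X_i$ be song $i$ and $S_i$ the state after it. Put

$$\Lambda_i=\frac{\pi(S_{i-1})}{\pi(S_i)} .$$

If song $i$ ends with a stub that starts from state $Z$, set $F_i=n^3f(Z)$. Otherwise set $F_i=1$. Since $f$ depends only on the skeleton, $F_i$ is a function of $S_i$.

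**Fact A.6 (Forgetting).** *For large $n$ and $m\le2^{n/2}$, there are events $B_i$, each determined by $(S_{i-1},X_i)$, such that*

$$\sum_{i\le m}\Pr(B_i)\le\frac1n,\qquad \sum_{i\le m}F_i\le3mn^5,\qquad \mathbb E\Big[\frac{\Lambda_i\mathbf 1_{B_i^c}}{F_i}\Big]\le2^{\varepsilon n}n^{\sqrt n+1}.$$

*Proof.* Give an admissible phrase the weight $\kappa(Z,v)=2^{-\varepsilon|v|}$ if it is a bud, and $\kappa(Z,v)=1/(n^3f(Z))$ if it is a node. Call a state with $q$ phrases *bad* if $q\ge\sqrt n$ and

$$\sum_{v\text{ admissible}}\kappa(Z,v)\beta(Z,v)>1 .$$

Let $B_i$ be the event that some phrase of song $i$ starts from a bad state.

By Fact A.4, the displayed sum is at most $\mathbb E[\Xi\mid Z]$, where $\Xi=\sum_v\kappa\mu/R$ over admissible $v$. Always $\Xi\le2q+2$. For $\sqrt n\le q\le mn$, Fact A.5 applies and gives $\Pr(\Xi>1/2)\le q^{-6}$. A bad state must have $\Pr(\Xi>1/2\mid Z)>1/(4q+4)$. So the $q$th state is bad with probability at most $(4q+4)q^{-6}\le q^{-4}$. Summing over $q\ge\sqrt n$ proves the first claim.

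For the second claim, a fixed node contributes $1,\frac12,\frac13,\dots$ to the values of $f$ at successive later stubs of its length. There are at most $m$ stubs, so its total contribution is at most $1+\ln m\le n$. There are at most $mn$ non-root nodes. Hence $\sum F_i\le m+n^3(m+mn^2)\le3mn^5$.

For the third claim, telescoping over the phrases of song $i$ gives

$$\Lambda_i=\prod2^{|v|}\beta(Z,v),\qquad\text{while}\qquad\prod\kappa(Z,v)\ge\frac{2^{-\varepsilon n}}{F_i}.$$

Given the past, the factor $2^{|v|}\beta(Z,v)\kappa(Z,v)\mathbf 1\{Z\text{ not bad}\}$ has mean at most $1$ when $q\ge\sqrt n$. At the at most $\sqrt n+1$ earlier states, its mean is at most $q+2\le n$. Divide those early factors by $n$. The running product is then a nonnegative supermartingale, which we stop at the end of the song, after at most $n$ steps. This proves the claim. ∎

*Completion of the proof.* Let $W_i(Z\mid x)$ be the probability that $S_i=Z$ when $X_i=x$ and the earlier songs are uniform. This channel does not depend on $P$. Let $\delta_i$ be the total variation distance between its output laws under the inputs $P$ and $U$.

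Fix $P$ and $j\le m$. In hybrid $i$, draw the first $i$ songs from $U$ and the other $j-i$ from $P$. Hybrids $i-1$ and $i$ give laws of $S_i$ at distance $\delta_i$, and then apply the same random evolution. Since the state determines the tree,

$$\max_{j\le m}\mathrm{TV}\big(\mathsf T_j[P],\mathsf T_j[U]\big)\le\sum_{i\le m}\delta_i. \tag{8}$$

The pair $(X_i,S_i)$ determines $S_{i-1}$: the skeleton tells us how to cut $X_i$, and we remove the resulting phrases. It follows that

$$W_i(S_i\mid X_i)=\pi(S_{i-1})=\Lambda_i\,\pi(S_i).$$

It also follows that $B_i$ is determined by $(X_i,S_i)$. Let $g_Z(x)$ equal $W_i(Z\mid x)$ on the pairs outside $B_i$, and zero otherwise. Then

$$U(g_Z^2)=\pi(Z)\,\mathbb E\big[\Lambda_i\mathbf 1_{B_i^c}\mathbf 1\{S_i=Z\}\big].$$

The discarded pairs have mass $\Pr(B_i)$ under $U$, and the same expected mass under $P$. Definition III.1 and the Cauchy–Schwarz inequality now give

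$$\mathbb E\,\delta_i\le\Pr(B_i)+\frac1{2\sqrt N}\sum_Z\sqrt{U(g_Z^2)}\le\Pr(B_i)+\frac1{2\sqrt N}\sqrt{\mathbb E F_i\cdot\mathbb E\big[\Lambda_i\mathbf 1_{B_i^c}/F_i\big]} .$$

By Fact A.6, $\sum_i\sqrt{\mathbb EF_i}\le m\sqrt{3n^5}$. Therefore, for large $n$,

$$\sum_{i\le m}\mathbb E\,\delta_i\le\frac1n+\frac m{2\sqrt N}\sqrt{3n^{\sqrt n+6}\,2^{\varepsilon n}}\le\frac1n+\frac{2^{\varepsilon n}m}{\sqrt N}.$$

Together with (8), this proves Theorem III.2. ∎

### C. Proof of Theorem V.3

For $\alpha<1/2$, both claims follow from Theorem III.2 and the triangle inequality. Assume $1/2<\alpha<1$.

Put $\ell=\lceil\log(mn^2)\rceil$, which is less than $n$ for large $n$. Let $M$ be the number of nodes of length $\ell$, and put $p=M2^{-\ell}$. Let $\Gamma$ count the indices $i$ for which the length-$\ell$ prefix of $c_i$ is a node. Our test accepts the codebook when

$$\Gamma-Np\ge n\sqrt N .$$

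If the codebook is independent of the tree, then $\Gamma$ is conditionally $\mathrm{Bin}(N,p)$. By Chebyshev's inequality, the test accepts with probability at most $1/(4n^2)$. Both claims will follow once we show that it accepts the training codebook with probability $1-o(1)$.

Call a training song *fresh* if its codebook index has not been drawn before. The expected number of other songs is at most $m^2/N$. With $\eta=(1-\alpha)/(2\alpha)$, their number is at most $m^{1-\eta}$ with high probability. Condition on such a sequence of indices. Each fresh song is uniform and independent of the earlier songs, and the unused codewords are independent of the tree.

Below we use Fact A.1 with $\lambda=n$ at most $2^n$ times, so all its conclusions hold with high probability.

*Step 1: level $\ell$ has many nodes.* Put $\ell_0=\lfloor\log(m/n^2)\rfloor$. While a given word of length $\ell_0$ is missing, the first phrase of a fresh song creates its next prefix with conditional probability at least $n^2/m$. If the word were still missing after $\lceil m/4\rceil$ fresh songs, there would have been at least $n^2/8-n>\ell_0$ such creations. So level $\ell_0$ is full by then.

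Continue with $\ell-\ell_0\le4\log n+2$ stages of $\lfloor m/n\rfloor$ fresh songs each. Suppose a stage begins with at least $z\ge n^5$ nodes of some length $s<\ell$. Either it ends with at least $z$ nodes of length $s+1$, or more than $z$ buds of that length exist throughout. In the latter case, its first phrases create at least

$$\tfrac12\lfloor m/n\rfloor z2^{-\ell}-n\ge\frac z{8n^3}-n\ge\frac z{n^4}$$

nodes of length $s+1$. Since $m$ is exponential in $n$, we can iterate from $z=2^{\ell_0}$ to obtain

$$M\ge m\,n^{-O(\log n)}=m^{1-o(1)} .$$

*Step 2: many of these nodes begin songs.* Let $J$ count the fresh songs whose first phrase is new and has length $\ell$. Let $\sigma$ be the sum of the conditional probabilities of these events. Then $J\ge\sigma/2-n$.

A song has at most $n$ phrases and adds at most $2n$ buds. Over all phrases of fresh songs, the conditional probabilities of creating a node of length $\ell$ therefore sum to at most

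$$n\sigma+2n^2m2^{-\ell}\le n\sigma+2 .$$

The other songs create at most $nm^{1-\eta}$ nodes. Fact A.1 gives

$$M\le2n\sigma+4+n+nm^{1-\eta}\le4nJ+4n^2+n+4+nm^{1-\eta}.$$

By Step 1, it follows that $J\ge M/(5n)$ for large $n$.

*Step 3: acceptance.* The used indices contribute at least $J$ to $\Gamma$. By Chebyshev's inequality, the unused ones contribute at least $(N-m)p-n\sqrt N$ with high probability. Since $mp\le M/n^2$,

$$\Gamma-Np\ge\frac M{5n}-\frac M{n^2}-n\sqrt N .$$

This exceeds $n\sqrt N$ for large $n$, because $M\ge N^{\alpha-o(1)}$ and $\alpha>1/2$. ∎
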